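\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ccA}{\mathscr{A}}
\newcommand{\ccS}{\mathscr{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mstar}{\mathfrak{m}_*(s)}
\newcommand{\xmax}{x_{\mathsf{max}}}
\newcommand{\bmax}{b_{\mathsf{max}}}
\newcommand{\TV}{\mathsf{TV}}

\title{A Short Proof of Rapid Mixing for\\ Private High-dimensional Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

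\begin{document}
\maketitle

\begin{abstract}
Roy, Wang and Tewari select a sparse linear model privately with the exponential mechanism. They sample from it with a Metropolis--Hastings chain, whose mixing time they bound by canonical paths. We give a short, self-contained proof of their utility and mixing theorems. The spectral gap comes from one triangle inequality, with no paths, flows, drift functions or laziness. The noise is controlled by one tail bound. The resulting mixing bound is smaller by a factor of the sparsity $s$. The utility theorem is proved as printed. The mixing theorem is false as printed: we amend one quantifier, let one constant depend on the eigenvalue bounds of the design, and show by example that neither amendment can be withdrawn.
\end{abstract}

\section{Introduction}

This paper concerns the time needed to select a sparse regression model under differential privacy. The data $(x_i,y_i)\in\mathcal X\times\mathcal Y$, $i\in[n]$, satisfy
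\begin{equation}\label{eq:model}
y=X\beta+w .
\end{equation}
The design $X\in\bbR^{n\times p}$ is fixed and has columns $X_1,\dots,X_p$. The errors $w_i$ are independent, with $\bbE e^{tw_i}\le e^{t^2\sigma^2/2}$ for all real $t$. The object to be recovered is the support $\gamma^*$ of $\beta$, whose size $s$ is known and satisfies $1\le s<p$.

\citet{rwt}, henceforth RWT, apply the exponential mechanism to best subset selection (BSS). Their Theorem 1 says that the mechanism returns $\gamma^*$ with high probability. Their Theorem 2 says that a Metropolis--Hastings (MH) chain samples from it in polynomial time. The proof of the latter builds a path between every two models, bounds the lengths and congestion of these paths, and invokes a theorem of \citet{sinclair}. It also imports two deviation bounds from \citet{guo}. Our contributions are as follows.

\begin{enumerate}
\item We replace the path argument by a triangle inequality in $L^2(\pi)$, where $\pi$ is the target distribution (Lemma~\ref{lem:gap}). It controls both ends of the spectrum, so it applies to the chain that is actually run, rather than to its lazy version.

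\item We derive both theorems from one bound on the noise (Lemma~\ref{lem:noise}). We choose an improving swap after the noise has been realized, which keeps the signal requirement in the low-privacy regime free of $s$. RWT state such a requirement, but their proof takes a constant $C_0\ge1536s/\kappa_-$ (Appendix D there).

\item We correct the statement of the mixing theorem in two places (Section~\ref{sec:rapid}) and prove that it fails if either correction is omitted (Section~\ref{sec:examples}).
\end{enumerate}

The proofs use only elementary probability and linear algebra. Our theorems and assumptions carry the same numbers as their counterparts in RWT.

\subsection{Comparison with Prior Related Works}

\citet{ywj} introduced the strategy of sending each wrong model to a much more probable neighbor, and combined it with canonical paths. RWT follow their construction. We keep the uphill map and discard the paths. \citet{pollard} simplify the argument of Yang et al.\ by changing the chain, but still bound lengths and congestion.

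The closest result is Theorem 2 of \citet{zhouchang}. It converts an uphill map into a mixing bound for the lazy chain with no path-length factor, by means of weighted families of paths. The order of the bound in our Lemma~\ref{lem:gap} is therefore theirs; we contribute the proof and the removal of laziness. \citet{changzhou} develop the flow method further. They also give a drift argument for informed samplers, and note that its drift function does not handle random walk MH. Table~\ref{tab} compares the available routes to Theorem~\ref{thm:mix}. In a different direction, \citet{prastakos} replace the chain by integer programming.

Several of our tools are known. The triangle inequality step is in the spirit of discrete Hardy inequalities, which \citet{miclo} applied to spectral gaps. The passage from the gap to total variation is standard \citep{ds}. The Gaussian integral in Lemma~\ref{lem:noise} appears in \citet{hkz}, and the union bound by number of wrong variables follows \citet{guo}. The two inequalities of Lemma~\ref{lem:step} come from the analysis of stepwise regression: see \citet{daskempe} for addition, and \citet{zhang} and \citet{thiery} for deletion. We prove each of these in the form we need.

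\begin{table}[ht]
\centering\small
\caption{Routes from an uphill map to a bound for the swap chain.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|}
\hline
Source & Method & Chain & Inverse gap\\ \hline\hline
RWT, after \citet{ywj} & canonical paths & lazy & $O(ps^2)$\\ \hline
\citet{zhouchang} & weighted families of paths & lazy & $O(ps)$\\ \hline
This paper & triangle inequality & original & $\le 4ps$\\ \hline
\end{tabular}
\end{table}

\section{Differential Privacy}

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$\pr(\mathcal A(D)\in O)\le e^\varepsilon\pr(\mathcal A(D')\in O)+\delta$
for every event $O$, whenever $D'$ arises from $D$ by adding or removing one record. Suppose that adding a record raises the loss of every candidate output by an amount in $[0,\Delta]$. The exponential mechanism \citep{mt} draws an output with probability proportional to $\exp(-\varepsilon\cdot\text{loss}/\Delta)$, and is then $(\varepsilon,0)$-private. This explains the distribution \eqref{eq:pi} below. No result about privacy enters our proofs.

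\section{Best Subset Selection}

Let $\ccS$ be the family of $s$-element subsets of $[p]$, and let $\ccA_s=\ccS\setminus\{\gamma^*\}$. For any $A\subseteq[p]$, let $X_A$ be the matrix of columns indexed by $A$, and let $\Phi_A$ be the orthogonal projection onto their span. BSS minimizes the residual sum of squares
\[
L_A=\norm{(I-\Phi_A)y}^2
\]
over $A\in\ccS$. Unmarked norms are Euclidean. We write $A+j$ and $A-k$ for adding and deleting an index.

\subsection{Identifiability Margin}

For $\gamma\in\ccA_s$, let $d_\gamma=\abs{\gamma\setminus\gamma^*}$ count the wrong variables, and let $R_\gamma=\norm{(I-\Phi_\gamma)X\beta}^2$ be the unexplained signal. In this notation the identifiability margin of RWT is
\begin{equation}\label{eq:margin}
\mstar=\min_{\gamma\in\ccA_s}\frac{R_\gamma}{n\,d_\gamma}.
\end{equation}

\subsection{Differentially Private BSS and Utility Analysis}

The first two assumptions are those of RWT.

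\begin{assumption}\label{as:bounded}
We have $\abs y\le r$ on $\mathcal Y$ and $\norm x_\infty\le\xmax$ on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{as:src}
For positive constants $\bmax,\kappa_-,\kappa_+$:
\begin{enumerate}
\item[(a)] $\norm\beta_1\le\bmax$;
\item[(b)] the eigenvalues of $X_\gamma^\top X_\gamma/n$ lie in $[\kappa_-,\kappa_+]$ for each $\gamma\in\ccS$;
\item[(c)] $s\le n/\log p$.
\end{enumerate}
\end{assumption}

Throughout, as in RWT, we take
\begin{equation}\label{eq:K}
K\ge\sqrt s\,\{(\kappa_+/\kappa_-)\bmax+8\sigma\xmax/\kappa_-\},\qquad \Delta_K=(r+\xmax K)^2 .
\end{equation}
One record adds at most $\Delta_K$ to the $\ell_1$-constrained loss, and the mechanism samples from
\begin{equation}\label{eq:pi}
\pi(\gamma)\propto\exp\Big\{-\frac{\varepsilon}{\Delta_K}\min_{\norm\theta_1\le K}\norm{y-X_\gamma\theta}^2\Big\},\qquad\gamma\in\ccS .
\end{equation}
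Fix any numerical constant $C_1\ge256$.

\begin{theorem}[Utility]\label{thm:utility}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:src} hold and that
\begin{equation}\label{eq:m1}
\mstar\ge C_1\sigma^2\max\Big\{1,\frac{\Delta_K}{\varepsilon\sigma^2}\Big\}\frac{\log p}{n}.
\end{equation}
Then $\pi(\gamma^*)\ge1-p^{-2}$ with probability at least $1-2p^{-2}$.
\end{theorem}

\section{Efficient Sampling through MCMC}

Call two models in $\ccS$ neighbors if they differ by swapping one variable for another. Each model has $N=s(p-s)\le p^2/4$ neighbors. The MH chain moves from $\gamma$ to a given neighbor $\gamma'$ with probability
\begin{equation}\label{eq:P}
P(\gamma,\gamma')=\frac1N\min\Big\{1,\frac{\pi(\gamma')}{\pi(\gamma)}\Big\},
\end{equation}
and otherwise stays at $\gamma$.

\subsection{Mixing Time}

The chain is reversible with respect to $\pi$. For $\eta\in(0,1)$, its mixing time $\tau_\eta$ is the least integer such that $\norm{P^t(\gamma,\cdot)-\pi}_\TV\le\eta$ for all $t\ge\tau_\eta$ and all $\gamma\in\ccS$.

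\subsection{Rapid Mixing of MCMC}\label{sec:rapid}

The last assumption limits the correlation between active and inactive features.

\begin{assumption}\label{as:corr}
For every $\gamma'\in\ccA_s$ and every $k\notin\gamma^*\cup\gamma'$, the following ratio is defined and satisfies
\begin{equation}\label{eq:corr}
\max_{j\in\gamma^*\setminus\gamma'}\frac{\abs{X_j^\top(I-\Phi_{\gamma'})X_k}}{\norm{(I-\Phi_{\gamma'})X_k}}\le\frac{\sqrt a}{\bmax},
\qquad\text{where } a=\tfrac12\kappa_-C_1\sigma^2\log p .
\end{equation}
\end{assumption}

\begin{theorem}[Rapid mixing]\label{thm:mix}
Suppose that Assumptions~\ref{as:bounded}--\ref{as:corr} hold and that
\begin{equation}\label{eq:m2}
\mstar\ge C_1'\sigma^2\max\Big\{1,\frac{\Delta_K}{(\kappa_-\wedge1)\varepsilon\sigma^2}\Big\}\frac{\log p}{n},
\end{equation}
where $C_1'=512C_1(1\vee\kappa_+)(\kappa_+/\kappa_-)^3$. Then, with probability at least $1-2p^{-2}$, for all $\eta\in(0,1)$,
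\begin{equation}\label{eq:tau}
\tau_\eta\le4ps\,\{n\varepsilon\Delta_K^{-1}\kappa_+\bmax^2+\log(1/\eta)\}.
\end{equation}
If $\max_j\norm{X_j}^2\le n$ and $\varepsilon\le64$, the universal constant $C_1'=512C_1$ suffices.
\end{theorem}

The bound stated by RWT is
\begin{equation}\label{eq:rwt}
\tau_\eta\le C_2ps^2\{n\varepsilon\Psi^{-1}\kappa_+\bmax^2+\log(1/\eta)\}
\end{equation}
with probability at least $1-c_2p^{-2}$, where $\Psi=\{r+(\kappa_+/\kappa_-)\bmax\xmax+\sigma\xmax^2/\kappa_-\}^2$. Since $\Psi\le\Delta_K$, it follows from \eqref{eq:tau} with $C_2=4$ and $c_2=2$, and with a factor $s$ to spare.

\paragraph{The two corrections.}
First, RWT print Assumption~\ref{as:corr} with ``there exists $k$''. Their proof applies it to a variable being deleted, which need not be the one supplied by that quantifier. Second, they call $C_1'$ universal for all designs and all $\varepsilon$. In that generality it must depend on $\kappa_\pm$. Our $C_1'$ does not otherwise depend on the problem; in particular it does not involve $n$, $p$, $s$ or $\varepsilon$.

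\paragraph{Idea of the proof.}
Two least squares inequalities give every $\gamma\ne\gamma^*$ a neighbor $G(\gamma)$ that is at least $8N$ times as probable. At most $N$ neighbors are sent to any one model. Consequently, if $f$ has mean zero, then $f\circ G$ has at most half the $L^2(\pi)$ norm of $f$. Hence $f-f\circ G$ has at least half that norm. This is already a Poincar\'e inequality, because $f-f\circ G$ consists of differences across edges that the chain takes with probability $1/N$. Appendix~\ref{app:main} gives the details.

Both theorems are proved on the same event, so they combine as follows.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:mix}, with probability at least $1-2p^{-2}$, we have $P^t(\gamma,\gamma^*)\ge1-\eta-p^{-2}$ for every start $\gamma$ and every $t$ at least the right side of \eqref{eq:tau}.
\end{corollary}

\section{Counterexamples}\label{sec:examples}

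This section justifies the two corrections and is not used in the proofs. All examples have $s=2$, $\gamma^*=\{1,2\}$, $\sigma=1$, $p>n$ and equality in \eqref{eq:K}. They have $\norm w^2\le n$, so the $\ell_1$ constraint is inactive by the proof of Lemma~\ref{lem:noise}(a). We use one observation. If $\pi(S)\le1/2$ and the chain leaves $S$ with probability at most $q$ from each of its states, then $P^t(\gamma,S)\ge1-tq$ for $\gamma\in S$, so $\tau_{1/4}\ge1/(4q)$.

\paragraph{The quantifier.}
Let $n$ be a large power of two, and let $h_1,\dots,h_n\in\{\pm1\}^n$ be orthogonal. Take the columns
\[
X_1,X_2=h_1\pm2h_2,\qquad X_3,X_4=h_1+h_3\pm2h_4,\qquad h_i+h_{i'}\quad(5\le i<i'\le n).
\]
Let $\beta_1=\beta_2=1/2$, $w=0$ and $\varepsilon=1$, so that $y=h_1$. Assumptions~\ref{as:bounded} and~\ref{as:src} hold with $r=\bmax=\kappa_-=1$, $\xmax=4$ and $\kappa_+=8$. Thus $\Delta_K$ does not depend on $n$. For each $\gamma'$, some column is orthogonal to all those in $\gamma'\cup\gamma^*$, so the printed form of Assumption~\ref{as:corr} holds.

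The fraction $\norm{\Phi_\gamma y}^2/n$ equals $1$ at $\gamma^*$ and $1/2$ at $\{3,4\}$. Elsewhere it is $9/29$, $1/5$, $1/6$ or $0$, hence below $1/3$. So $\mstar=1/4$, and \eqref{eq:m2} holds for large $n$, even if $C_1'$ depends on $\kappa_\pm$. However, every move out of $\{3,4\}$ raises $L_\gamma$ by at least $n/6$. Therefore $\tau_{1/4}\ge\frac14e^{n/(6\Delta_K)}$, whereas \eqref{eq:rwt} is $O(n^3)$.

\paragraph{The constant, for long columns.}
In that example, multiply $X$ by $\sqrt n$ and divide $\beta$ by $\sqrt n$. Now $\kappa_-=n$, $\kappa_+=8n$, $\xmax=4\sqrt n$ and $\bmax=n^{-1/2}$, while $\pi$, \eqref{eq:m2} and \eqref{eq:rwt} are unchanged for fixed $C_1'$ and $C_2$. Any three columns are independent. The left side of \eqref{eq:corr} is at most $\sqrt5\,n$, and the right side is $n\sqrt{(C_1/2)\log p}$. So Assumption~\ref{as:corr} holds for every $k$, and no universal $C_1'$ suffices.

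\paragraph{The constant, for large $\varepsilon$.}
Short columns do not rescue a universal constant. Given $C_1',C_2,c_2$, fix $n\ge9$ such that $p=n+1$ satisfies $c_2p^{-2}<1/2$. Fix $b\ge4$ with $b^2/2\ge C_1'\log p$. In the standard basis take
\[
X_1,X_2=\frac{e_3}{b+1}\pm(e_1+e_2),\qquad e_4,\dots,e_n,\qquad e_4+e_5+e_6,\qquad e_7+e_8+e_9 .
\]
Let $X\beta=be_3$, and let the $w_i$ be uniform signs. Assumptions~\ref{as:bounded} and~\ref{as:src} hold with constants free of $\varepsilon$, and Assumption~\ref{as:corr} holds with left side zero. Since $n\mstar=b^2/2$, condition \eqref{eq:m2} holds for all large $\varepsilon$.

Suppose $w_1=-w_2$, which has probability $1/2$. Then either active column alone explains at most $1/2$ of the sum of squares $\norm y^2$, in absolute terms, while each $e_i$ with $i\ge4$ explains exactly $1$. So the set $S$ of minimizers of $L_\gamma$ over $\ccA_s$ consists of inactive pairs, none of which is a neighbor of $\gamma^*$. These pairs explain at most $6$, and $\gamma^*$ explains at least $9$. As $\varepsilon\to\infty$, therefore, $\pi(S)\to0$ and the probability of leaving $S$ decays exponentially. Thus $\tau_{1/4}$ grows exponentially in $\varepsilon$, whereas \eqref{eq:rwt} is linear.

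\section{Conclusion}

Rapid mixing for private BSS follows from one tail bound, least squares geometry and a triangle inequality. The Markov chain step uses nothing about regression, so it can replace the path argument for other Metropolis chains with a steep uphill map. As in RWT, mixing is guaranteed only with high probability under the model, so it does not by itself make a run of fixed length private on every dataset. We have not optimized the dependence of $C_1'$ on $\kappa_\pm$.

\appendix

\section{Proof of Main Results}\label{app:main}

Write
\[
\lambda=\varepsilon/\Delta_K,\qquad M=n\,\mstar,\qquad \xi=16\sigma^2\log p,\qquad \nu=\max_j\norm{X_j}^2/n .
\]
Assumptions~\ref{as:bounded} and~\ref{as:src} give $\kappa_-\le\nu\le\kappa_+\wedge\xmax^2$, and
\begin{equation}\label{eq:R}
d_\gamma M\le R_\gamma\le\norm{X\beta}^2\le n\kappa_+\bmax^2\qquad(\gamma\in\ccA_s).
\end{equation}
At most $N^d\le(p^2/4)^d$ models have $d_\gamma=d$. Each of \eqref{eq:m1} and \eqref{eq:m2} implies $M\ge16\xi$.

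\subsection{Control of the Noise}

Let $\Pi_\gamma=\Phi_{\gamma\cup\gamma^*}-\Phi_{\gamma\cap\gamma^*}$, a projection of rank at most $2d_\gamma$. Define the event
\[
\cE=\big\{\norm w^2\le16\sigma^2n,\ \text{ and }\ \norm{\Pi_\gamma w}^2\le d_\gamma\xi\ \text{ for all }\gamma\in\ccA_s\big\}.
\]

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:bounded} and~\ref{as:src}, $\pr(\cE)\ge1-2p^{-2}$. On $\cE$:
\begin{enumerate}
\item[(a)] $\pi(\gamma)\propto e^{-\lambda L_\gamma}$;
\item[(b)] if $M\ge16\xi$, then $R_\gamma/2\le L_\gamma-L_{\gamma^*}\le2R_\gamma$ for all $\gamma\in\ccA_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be an orthogonal projection of rank $m$, and let $g$ be a standard Gaussian vector independent of $w$. Then
\[
\bbE\,e^{\norm{\Pi w}^2/(4\sigma^2)}=\bbE\,e^{g^\top\Pi w/(\sqrt2\sigma)}\le\bbE\,e^{\norm{\Pi g}^2/4}=2^{m/2}.
\]
By Markov's inequality and $n\ge\log p$,
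\[
\pr(\cE^c)\le2^{n/2}e^{-4n}+\sum_{d\ge1}(p^2/4)^d\,2^d\,p^{-4d}\le2p^{-2}.
\]

(a) The unconstrained least squares coefficients of any $\gamma\in\ccS$ have $\ell_1$ norm at most
$\sqrt{s/(n\kappa_-)}\,\norm y\le\sqrt{s/\kappa_-}\,(\sqrt{\kappa_+}\,\bmax+4\sigma)\le K$.
So the constraint in \eqref{eq:pi} is inactive.

(b) With $U=\gamma\cup\gamma^*$, subtracting $L_{\gamma^*}-L_U$ from $L_\gamma-L_U$ gives
\[
L_\gamma-L_{\gamma^*}=\norm{(I-\Phi_\gamma)X\beta+(\Phi_U-\Phi_\gamma)w}^2-\norm{(\Phi_U-\Phi_{\gamma^*})w}^2 .
\]
Both noise vectors are projections of $\Pi_\gamma w$, so their lengths are at most $\sqrt{d_\gamma\xi}\le\sqrt{R_\gamma}/4$. The difference thus lies between $(\frac9{16}-\frac1{16})R_\gamma$ and $\frac{25}{16}R_\gamma$.
\end{proof}

\subsection{Proof of Utility Guarantee (Theorem~\ref{thm:utility})}

Condition \eqref{eq:m1} gives $\lambda M\ge8\log p$. On $\cE$, Lemma~\ref{lem:noise} and \eqref{eq:R} then give $\pi(\gamma)\le e^{-\lambda d_\gamma M/2}\le p^{-4d_\gamma}$ for $\gamma\in\ccA_s$. Hence $\pi(\ccA_s)\le\sum_{d\ge1}(4p^2)^{-d}\le p^{-2}$.\qed

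\subsection{Proof of Mixing Time (Theorem~\ref{thm:mix})}

\subsubsection*{Lower bound on the spectral gap}

\begin{lemma}\label{lem:gap}
Suppose that each $\gamma\ne\gamma^*$ has a neighbor $G(\gamma)$ with $\pi(G(\gamma))\ge8N\pi(\gamma)$. Then $\pi(\gamma^*)\ge7/8$, and for all $\gamma\in\ccS$ and $t\ge0$,
\[
\norm{P^t(\gamma,\cdot)-\pi}_\TV\le\tfrac12\,\pi(\gamma)^{-1/2}e^{-t/(4N)} .
\]
\end{lemma}

\begin{proof}
Set $G(\gamma^*)=\gamma^*$, and let $\norm\cdot_\pi$ be the $L^2(\pi)$ norm. Each model has $N$ neighbors, so every function $g$ satisfies
\begin{equation}\label{eq:push}
\sum_{\gamma\ne\gamma^*}\pi(\gamma)\,g(G(\gamma))^2\le\frac1{8N}\sum_{\gamma\ne\gamma^*}\pi(G(\gamma))\,g(G(\gamma))^2\le\frac18\norm g_\pi^2 .
\end{equation}
Taking $g=1$ shows that $\pi(\gamma^*)\ge7/8$.

Let $f$ have mean zero and norm one, and put $g=\abs f$. Cauchy--Schwarz against $\mathbf 1_{\gamma^*}-\pi(\gamma^*)$ gives $\pi(\gamma^*)f(\gamma^*)^2\le1-\pi(\gamma^*)\le1/8$. Adding \eqref{eq:push} gives $\norm{g\circ G}_\pi\le1/2$. By the triangle inequality,
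\[
\norm{g-g\circ G}_\pi\ge1/2 .
\]
For $\gamma\ne\gamma^*$, we have $P(\gamma,G(\gamma))=1/N$, and the edges $\{\gamma,G(\gamma)\}$ are distinct because $G$ increases $\pi$. Keeping only these edges in the sum over unordered pairs below, we get
\begin{align*}
1-\abs{\langle f,Pf\rangle_\pi}\ge1-\langle g,Pg\rangle_\pi
&=\sum_{\{\gamma,\gamma'\}}\pi(\gamma)P(\gamma,\gamma')\big(g(\gamma)-g(\gamma')\big)^2\\
&\ge\frac1N\norm{g-g\circ G}_\pi^2\ge\frac1{4N}.
\end{align*}
So the self-adjoint operator $P$ has norm at most $1-1/(4N)$ on functions of mean zero. Apply this to $f_\gamma=\mathbf 1_\gamma/\pi(\gamma)-1$, whose norm is at most $\pi(\gamma)^{-1/2}$. Reversibility gives $P^tf_\gamma=P^t(\gamma,\cdot)/\pi-1$, so $2\norm{P^t(\gamma,\cdot)-\pi}_\TV\le\norm{P^tf_\gamma}_\pi$. The claim follows.
\end{proof}

\subsubsection*{Construction of the uphill map}

Rescale the design to $Z=X/\sqrt{n\nu}$. The projections are unchanged, and the columns have length at most one. Put $\kappa=\kappa_-/\nu\le1$ and $\phi=s\wedge(\kappa_+/\nu)\ge1$. The Gram matrix of any $s$ or fewer columns of $Z$ has its eigenvalues in $[\kappa,\phi]$.

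With either choice of $C_1'$, condition \eqref{eq:m2} implies
\[
M\ge\frac{512C_1}{\kappa}\max\Big\{\frac{(1\vee\nu\phi)\,\sigma^2}{\kappa^2},\ \frac1\lambda\Big\}\log p .
\]
For the general choice, use $1/\kappa\le\kappa_+/\kappa_-$ and $\nu\phi\le\kappa_+$. If $\nu\le1$ and $\varepsilon\le64$, then $\kappa\ge\kappa_-$, and the second entry of the maximum is the larger, since $1/\lambda\ge\xmax^2K^2/64\ge s\sigma^2/\kappa^2$. We use this bound in the form
\begin{equation}\label{eq:three}
a\le\frac{\kappa^4M}{1024\,\phi},\qquad \xi\le\frac{\kappa^2M}{64},\qquad \lambda\kappa M\ge24\log p .
\end{equation}

We need two facts about least squares.

\begin{lemma}\label{lem:step}
Let $A\subset B\subseteq[p]$ with $d=\abs{B\setminus A}\ge1$. Suppose that $\norm{Z_B\theta}^2\ge\mu\norm{\theta_{B\setminus A}}^2$ for all $\theta$, where $\mu>0$. Let $v\in\bbR^n$ and $z=(\Phi_B-\Phi_A)v$. Then there are $j,k\in B\setminus A$ with
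\[
\norm{(\Phi_{A+j}-\Phi_A)v}^2\ge\frac{\mu\norm z^2}{d},\qquad
\norm{(\Phi_B-\Phi_{B-k})v}^2\le\frac{\norm z^2}{\mu d}.
\]
\end{lemma}

\begin{proof}
Neither left side changes if $v$ is replaced by $z$. Write $z=Z_B\theta$, so that $\norm{\theta_{B\setminus A}}_1\le\sqrt{d/\mu}\,\norm z$. Since $\Phi_Az=0$, we have $\norm z^2=\sum_{i\in B\setminus A}\theta_iZ_i^\top z$. Hence some $j$ satisfies $\norm{\Phi_{A+j}z}\ge\abs{Z_j^\top z}\ge\sqrt{\mu/d}\,\norm z$. Also, some $k$ has $\abs{\theta_k}\le\norm z/\sqrt{\mu d}$, and $(\Phi_B-\Phi_{B-k})z=\theta_k(I-\Phi_{B-k})Z_k$ has length at most $\abs{\theta_k}$.
\end{proof}

\begin{lemma}\label{lem:union}
Under the conditions of Theorem~\ref{thm:mix}, if $\gamma\in\ccA_s$ and $d_\gamma\ge2$, then $\norm{Z_{\gamma\cup\gamma^*}\theta}^2\ge(\kappa/2)\norm\theta^2$ for all $\theta$.
\end{lemma}

RWT use a bound of this kind without proof (their Remark 2 and Lemma 9). It is immediate if Assumption~\ref{as:src}(b) is imposed on sets of size $2s$. To avoid that stronger assumption, we prove it in Appendix~\ref{app:aux}.

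Work on $\cE$, and fix $\gamma\in\ccA_s$. We claim that $\gamma$ has a neighbor $\gamma'$ with
\begin{equation}\label{eq:gain}
L_\gamma-L_{\gamma'}\ge\kappa M/8 .
\end{equation}
If $d_\gamma=1$, take $\gamma'=\gamma^*$ and use Lemma~\ref{lem:noise}(b). Otherwise, Lemma~\ref{lem:union} lets us use Lemma~\ref{lem:step} inside $U=\gamma\cup\gamma^*$ with $\mu=\kappa/2$.

\emph{Add a variable.} Apply the first inequality with $v=y$, $A=\gamma$ and $B=U$. Since $L_U\le L_{\gamma^*}$, some $j\in\gamma^*\setminus\gamma$ satisfies
\[
L_\gamma-L_{\gamma+j}\ge\frac{\kappa\,(L_\gamma-L_U)}{2d_\gamma}\ge\frac{\kappa\,(L_\gamma-L_{\gamma^*})}{2d_\gamma}\ge\frac{\kappa M}{4}.
\]

\emph{Delete a variable.} Apply the second inequality with $v=w$, $B=\gamma+j$ and $A=B\cap\gamma^*$. Here $\norm z^2\le\norm{\Pi_\gamma w}^2\le d_\gamma\xi$. Let $k\in\gamma\setminus\gamma^*$ be the resulting index, let $\gamma'=\gamma+j-k\in\ccA_s$, and let $u$ be the unit vector along $(I-\Phi_{\gamma'})X_k$. Then $(u^\top w)^2\le2\xi/\kappa$. Assumption~\ref{as:corr} gives $\abs{u^\top X\beta}\le\sum_{i\in\gamma^*\setminus\gamma'}\abs{\beta_i}\abs{u^\top X_i}\le\sqrt a$. By \eqref{eq:three},
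\[
L_{\gamma'}-L_{\gamma+j}=(u^\top y)^2\le2a+4\xi/\kappa\le\kappa M/8 .
\]
Subtracting the two displays proves \eqref{eq:gain}.

\subsubsection*{Conclusion of the proof}

Put $G(\gamma)=\gamma'$. By Lemma~\ref{lem:noise}(a), \eqref{eq:three} and \eqref{eq:gain}, we have $\pi(G(\gamma))/\pi(\gamma)\ge p^3\ge8N$. So Lemma~\ref{lem:gap} applies. Let $H=\lambda n\kappa_+\bmax^2$. Lemma~\ref{lem:noise}(b) and \eqref{eq:R} give $\pi(\gamma)\ge\frac78e^{-2H}$ for all $\gamma\in\ccS$, and therefore
\[
\norm{P^t(\gamma,\cdot)-\pi}_\TV\le e^{H-t/(4N)} .
\]
Thus $\tau_\eta\le\lceil4N\{H+\log(1/\eta)\}\rceil$. Since $H\ge\lambda M\ge1$ and $N\le ps-1$, this gives \eqref{eq:tau}.\qed

\begin{remark}
The proof of RWT needs \eqref{eq:corr} for only one deletion $k\in\gamma\setminus\gamma^*$ from each set $\gamma+j$. In exchange, it uses $\nu\le1$, $\kappa_-M\ge1536s\sigma^2\log p$, and the hypothesis of Lemma~\ref{lem:step} for $A=\gamma$, $B=U$, $\mu=\kappa$. Our argument covers these hypotheses too, with $C_1'=512C_1$ and without Lemma~\ref{lem:union}. Add $j$ as above, delete that particular $k$, and use $(u^\top w)^2\le s\xi$. The deletion then costs at most $2a+2s\xi\le\kappa M/8$.
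\end{remark}

\section{Proof of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:union}}

We show that the inactive columns are nearly orthogonal to the active ones. Since $d_\gamma\ge2$, we have $s\ge2$ and $p-s\ge2$. Put $\zeta=\sqrt{a/M}$. By \eqref{eq:three}, $\zeta\le\kappa^2/(32\sqrt\phi)$.

Fix any two inactive indices, $J=\{k,\ell\}$. For $j\in\gamma^*$, regress $X_j$ and $X_k$ on the model $\gamma^*-j+\ell$. Let $\rho_j$ be the length of the first residual, and let $c_j$ be the absolute cosine between the two residuals. By \eqref{eq:margin}, $\abs{\beta_j}\rho_j\ge\sqrt M$, so $\bmax\ge\sqrt M\sum_{i\in\gamma^*}\rho_i^{-1}$. Assumption~\ref{as:corr} now gives
\[
c_j\le\frac{\sqrt a}{\bmax\,\rho_j}\le\zeta\,\frac{\rho_j^{-1}}{\sum_{i\in\gamma^*}\rho_i^{-1}}<1 .
\]
In particular, the columns of $Z_{\gamma^*\cup J}$ are independent. Let $\Omega$ be the inverse of their Gram matrix, and let $\omega$ be its largest diagonal entry. By block inversion, $\abs{\Omega_{jk}}=c_j\sqrt{\Omega_{jj}\Omega_{kk}}$, and $\Omega_{jj}^{-1/2}$ is the distance from $Z_j$ to the span of the other columns. The latter gives $\omega^{-1/2}\le\rho_j/\sqrt{n\nu}\le1$. Hence
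\begin{equation}\label{eq:omega}
\sum_{j\in\gamma^*}\abs{\Omega_{jk}}\le\zeta\omega,\qquad \max_{j\in\gamma^*}\abs{\Omega_{jk}}\le\zeta\omega^{3/2}/s .
\end{equation}
By symmetry, the same bounds hold with $\ell$ in place of $k$.

Choose $i$ with $\Omega_{ii}=\omega$. The vector $\sum_h\Omega_{hi}Z_h$ has length $\sqrt\omega$. Split the sum into the blocks $\gamma^*$ and $J$. The block containing $i$ contributes a vector of length at least $\sqrt\kappa\,\omega$. By \eqref{eq:omega}, the other contributes one of length at most $2\zeta\omega\le\sqrt\kappa\,\omega/2$. Therefore $\omega\le4/\kappa$.

The coefficients in the regression of $Z_J$ on $Z_{\gamma^*}$ form the matrix $-\Omega_{\gamma^*,J}(\Omega_{J,J})^{-1}$. Here $(\Omega_{J,J})^{-1}$ is the Gram matrix of the two residuals, so its entries lie in $[-1,1]$. By \eqref{eq:omega}, each coefficient has absolute value at most $2\zeta\omega^{3/2}/s\le\sqrt{\kappa/\phi}/(2s)$.

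As $J$ was arbitrary, this holds for every inactive column. With $E=\gamma\setminus\gamma^*$, we get $\Phi_{\gamma^*}Z_E=Z_{\gamma^*}W$, where $W$ has Frobenius norm at most $\frac12\sqrt{\kappa/\phi}$. Thus
\[
\norm{\Phi_{\gamma^*}Z_E\theta_E}\le\tfrac12\sqrt\kappa\,\norm{\theta_E}\le\tfrac12\norm{Z_E\theta_E}.
\]
So $2\abs{\langle Z_{\gamma^*}\theta_{\gamma^*},Z_E\theta_E\rangle}\le\norm{Z_{\gamma^*}\theta_{\gamma^*}}\norm{Z_E\theta_E}$, and
\[
\norm{Z_{\gamma\cup\gamma^*}\theta}^2\ge\tfrac12\big(\norm{Z_{\gamma^*}\theta_{\gamma^*}}^2+\norm{Z_E\theta_E}^2\big)\ge\tfrac\kappa2\norm\theta^2 .
\]
This proves the lemma.\qed

\end{document}
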